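# Insertion Beats Every Fixed-Position Diffusion: Two Network Calls versus Polynomially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible masked diffusion models (FlexMDMs) generate a sequence by inserting tokens as well as unmasking them. We prove that insertion can reduce the number of network calls from polynomial to constant. We construct a family of distributions on strings of length $N$, over four letters, that can be sampled with **two calls** to any FlexMDM network whose excess training loss is below a fixed inverse polynomial. On the same family, every algorithm needs $N^{1-o(1)}$ calls to an exact masked diffusion model. Every algorithm also needs $N^{1/3-o(1)}$ adaptive rounds of polynomially many calls to masked, uniform, Gaussian or any other tokenwise denoisers, even at superpolynomial accuracy. The previously known separation in network calls between diffusion language model paradigms was quadratic. Our family contains an encoding of *every* distribution on $N^{1-o(1)}$ bits. The mechanism is that deletion hides where a token came from, which lets FlexMDM's own corruption process emulate additive noise with arbitrary correlations. The same mechanism shows that the FlexMDM posterior can be cryptographically hard to compute when all tokenwise posteriors are easy.

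## 1 Introduction

Masked, uniform and Gaussian diffusion language models corrupt each token independently and leave it in place. FlexMDM (Kim et al., 2025a) also deletes tokens, so its reverse process inserts them. It was introduced to model variable lengths while keeping any-order inference, and it outperformed padded masked diffusion on planning and infilling. Later work argues that the fixed canvas is itself an obstacle to any-order generation (Kim et al., 2026).

Padding already lets a fixed canvas represent any distribution of bounded length. A fundamental advantage of insertion must therefore be one of cost, and the cost that diffusion language models are meant to reduce is the number of sequential network calls. This leads to our question: *can a model trained on deletions sample much faster than every fixed-position model trained on the same distribution?*

We show that it can, with FlexMDM's corruption process, schedules and training loss unchanged.

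- **Deletion emulates correlated noise.** After a near-linear encoding of the data, one call to a trained FlexMDM evaluates the denoiser of any prescribed additive noise over $\mathbb F_2$ (Theorem 1).
- **Two calls suffice for every distribution.** One encoding and one two-call sampler work for all distributions on $\{0,1\}^n$ (Theorem 2). The encoding gives no help to a fixed-position model (Proposition 1).
- **The separation is unbounded.** The encoded distributions have the complexities in the table below (Theorem 3). The exponent $1$ for masked diffusion is optimal, since $N$ calls always suffice.
- **The advantage has a computational price.** Under the learning parity with noise assumption, the FlexMDM posterior can be intractable while every fixed-position posterior is computable in polynomial time (Proposition 3).

| Model | Access | Calls | Rounds, with polynomial batches |
|---|---|---|---|
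| FlexMDM | excess training loss $N^{-O(1)}$ | $2$ | $2$ |
| Masked | exact posterior | $\ge N^{1-o(1)}$ | $\ge N^{1/3-o(1)}$ |
| Any tokenwise noise | error $N^{-\log N}$ on every input | $\ge N^{1/2-o(1)}$ | $\ge N^{1/3-o(1)}$ |

All our distributions have a fixed length, so the advantage does not come from length modeling. It comes from the fact that an insertion model can condition on tokens without conditioning on their positions.

**Roadmap.** Section 2 defines the two kinds of model. Section 3 constructs the training distribution, Section 4 gives the sampler, and Section 5 states the separations. Complete proofs are in Appendices C–E.

**Closest prior work.** Chen and Wang (2026) proved the first separation in parallelism among diffusion language models. For random empirical measures, uniform and Gaussian diffusion need $\widetilde\Theta(\sqrt N)$ calls, while an approximate masked model can need $\widetilde\Omega(N)$. We use the same kind of query model and separate insertion from all three paradigms at once. Appendix A credits the tools we borrow.

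## 2 Preliminaries: FlexMDM and Tokenwise Diffusions

Let $p$ be a distribution on $\Sigma^N$ and let $Y\sim p$.

**FlexMDM.** We use the linear schedules $\alpha_t=\beta_t=t$ of Kim et al. (2025a). The corrupted string $x_t$ is obtained by treating the tokens of $Y$ independently. Each is

- deleted with probability $1-t$;
- replaced by the mask $\mathbf m$ with probability $-(1-t)\ln(1-t)$;
- kept clean with probability $t+(1-t)\ln(1-t)$.

For $t\le 1/2$, the last two probabilities are at least $t^2/2$. Since $p$ has fixed length, Bayes' rule gives
$$
\mathbb P(Y=y\mid x_t=x)\ \propto\ p(y)\cdot\#\{\text{embeddings of }x\text{ as a subsequence of }y\},\tag{1}
$$
where a mask matches any letter. The *unmasking posterior* $f^\star(x,t)[i,\cdot]$ is the conditional law of the letter under the mask at position $i$ of $x$.

A *call* to a network $f$ returns $f(x,t)[i,\cdot]$ for all masked $i$. We measure the quality of $f$ by
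$$
\mathcal E(f)=\int_0^1\frac1{1-t}\ \mathbb E\sum_{i:\,x_t^i=\mathbf m}\mathrm{KL}\big(f^\star(x_t,t)[i,\cdot]\ \|\ f(x_t,t)[i,\cdot]\big)\,dt .
$$
This is the unmasking part of the excess FlexMDM training loss, so $\mathcal E(f_\theta)\le\mathcal L_\theta-\mathcal L_\star$ in the notation of that paper.

**Tokenwise diffusions.** A *tokenwise query* is a list of weights $w_i:\Sigma\to[0,\infty)$. Its answer consists of all $N$ one-token marginals of
$$
p^w(y)\ \propto\ p(y)\prod_i w_i(y_i),
$$
or the word "infeasible" if the normalizer is zero. Taking $w_i$ to be a likelihood gives the denoiser of any process that corrupts tokens independently in place. This includes uniform diffusion and Gaussian diffusion with any token embedding, and it allows a different noise level at each position.

A query is *masked* if every $w_i$ is the constant $1$ or the indicator of a letter. By (1), $f^\star$ answers masked queries on inputs of full length, so an exact FlexMDM is never slower than an exact masked model.

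An oracle, possibly randomized, is *$\xi$-accurate* if every marginal it returns is within total variation $\xi$ of the truth. Our lower bounds allow arbitrary randomized algorithms with unlimited computation. A *round* is a batch of queries chosen together.

**Local encodings.** A randomized map $\mathrm{Enc}:\{0,1\}^n\to\Sigma^N$ is *local* if its input $z$ can be recovered from its output $Y$, and the positions split into fixed sets $I_0,\dots,I_n$ with these properties:

1. Given $z$, the restrictions $Y_{I_0},\dots,Y_{I_n}$ are independent.
2. The law of $Y_{I_0}$ does not depend on $z$. For $j\ge1$, the law of $Y_{I_j}$ depends only on $z_j$.
3. A partial assignment to $I_j$ that is possible under both values of $z_j$ is equally likely under both.

A local encoding spells each bit separately and interleaves material independent of the data. Fixed-position models gain nothing from this.

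**Proposition 1 (Local encodings do not help tokenwise models).** *Let $\mathrm{Enc}$ be local, let $z\sim\mu$, and let $p$ be the law of $\mathrm{Enc}(z)$. Any tokenwise query to $p$ can be answered with one tokenwise query to $\mu$, with no loss of accuracy. If the former query is masked, so is the latter.*

## 3 Deletion as Correlated Noise: Training

**A first example.** The word $01$ occurs twice as a subsequence of $0110$, twice in $1001$, and never in $0000$ or $1111$. Observing it inside $z\rho\rho z$ therefore says that $z\neq\rho$ and nothing else. This alone gives a large speedup.

Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$. Draw $\rho$ and $a$ uniformly and independently of $z$, and consider the local encoding of length $8n$
$$
Y=z_1\rho_1\rho_1z_1\#\ \cdots\ z_n\rho_n\rho_nz_n\#\ \ a\ \ (a\rho)\ \ z.\tag{2}
$$

**Proposition 2 (Parallel unmasking from a prompt).** *Let $\mu$ be uniform on a set of size in $[2^k,2^{k+1})$. Start the exact FlexMDM for (2) from the prompt $(01\#)^n\mathbf m^{3n}$. There is a schedule of $O(\log n)$ parallel unmasking steps, depending only on $n$ and $k$, after which the last $n$ tokens have law within total variation $O(1/n)$ of $\mu$.*

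The prompt forces $\rho$ to be the complement of $z$. The block $a\rho$, which is independent of the data during training, then becomes a hash of the data.

**Challenge.** This prompt almost never occurs in training, so a small loss says nothing about the network's answer there. We need *typical* corruptions to reveal $z+\rho$ and essentially nothing more. We also need to handle every $\mu$, with no knowledge of its entropy.

**Noise sources.** A *noise source* is a random pair $(\rho,u)\in\mathbb F_2^D\times\{0,1\}^{D'}$, independent of $z$, with $n,D'\le D$. Its law is arbitrary. Let $\bar z\in\mathbb F_2^D$ be $z$ padded with zeros. Define the *view*, the *outputs* and the *additive denoiser* by
$$
V=\bar z+\rho,\qquad o=(z,u),\qquad \phi(v)=\mathbb E[\,o\mid V=v\,].
$$

**Design of the encoding.** Let $\Sigma=\{0,1,\circ,\#\}$. For an integer $d\ge2$, set
$$
s=d^2+1,\qquad \eta=2^{-d^2},\qquad t_0=2^{-2d-1},\qquad L=3d^2\,2^{4d+3}.
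$$
The Thue–Morse words are $\mathrm{TM}_0(a,b)=a$ and $\mathrm{TM}_{j+1}(a,b)=\mathrm{TM}_j(a,b)\,\mathrm{TM}_j(b,a)$. To encode $z$, draw $(\rho,u)$ and form the following.

1. **Shares.** For each $j\le D$, draw $X_j,X'_j\in\mathbb F_2^s$ independently and uniformly, subject to having coordinate sums $\bar z_j$ and $\rho_j$ respectively.
2. **Mixing blocks.** For each $j\le D$ and $l\le s$, repeat $\mathrm{TM}_d(X_{j,l},X'_{j,l})$ to length $L$.
3. **Readout blocks.** For each output bit $o_k$, write $L$ independent letters, each equal to $o_k$ with probability $\eta$ and to $\circ$ otherwise.

List these $K=Ds+n+D'$ blocks in a fixed order, with a separator $\#^L$ before, between and after them. The length is $N=(2K+1)L=O(Dd^4 16^d)$.

For $v\in\mathbb F_2^D$, define the distribution $\mathrm{Sim}_t(v)$ as follows. Run the encoder with $\bar z=0$, with $\rho=v$, and with all readout letters equal to $\circ$. Then apply the FlexMDM corruption at time $t$. Sampling from $\mathrm{Sim}_t(v)$ requires no knowledge of $\mu$.

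**Theorem 1 (Deletion emulates additive noise).** *This encoding is local. There is an estimator $\hat o(x,t)\in[0,1]^{n+D'}$, computed in polynomial time from the single call $f(x,t)$, with the following guarantee. For every $\mu$, every noise source and every network $f$, if $t\sim\mathrm{Unif}[t_0,2t_0]$ and $x\sim\mathrm{Sim}_t(V)$, then*
$$
\mathbb E\,\|\hat o(x,t)-\phi(V)\|_\infty\ \le\ \gamma:=12N^2\,2^{-d^2}+2^{d^2+d}\sqrt{\mathcal E(f)} .
$$

**Remark.** After heavy deletion, a mixing block shows whether its two shares differ, and these indicators add up to $V_j$. When the shares differ, the block hides which of them is the data share. That makes the shares of $\bar z_j$ uninformative. The readout letters are too rare to disturb this, but the loss still requires the network to predict them.

## 4 Deletion as Correlated Noise: Inference

Theorem 1 lets us design the noise freely. We choose noise that confines $z$ to a random hash bucket of a random size.

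**The noise source.** Given $\delta\in(0,1/2)$ and a large absolute constant $C_1$, set
$$
T=\lceil C_1\delta^{-1}\log(2/\delta)\rceil,\qquad R=\lceil 8T\ln(8/\delta)\rceil,\qquad m=n+\lceil\log(16T/\delta)\rceil .
$$
Pad $z$ with zeros to an element of $\mathbb F_{2^m}$. Let $h=(h_1,\dots,h_R)$ consist of independent maps $h_r(y)=a_ry+b_r$, with $a_r\ne0$ and $b_r$ uniform. Let $\mathcal J=\{1,\dots,R\}\times\{0,\dots,m\}$ and $G=|\mathcal J|$. For $(r,j)\in\mathcal J$, put
$$
A_{r,j}=\{y:\text{the first }j\text{ bits of }h_r(y)\text{ vanish}\},\qquad |A_{r,j}|=2^{m-j}.
$$

Draw $h$, a uniform $J\in\mathcal J$, and a uniform $y\in A_J$. Let the tag $e\in\mathbb F_2^G$ be $0$ or the one-hot vector $\mathbf 1_J$, each with probability $1/2$. The noise source is
$$
\rho=(y,h,e),\qquad u=\mathbf 1_J .
$$
Thus $D=O(Rm)$, and the view is $(v,h,e)$ with $v=z+y$.

**What the denoiser returns.** Define the normalized bucket masses and their sum by
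$$
M_{r,j}=2^j\mu(v+A_{r,j}),\qquad S=\sum_{\iota\in\mathcal J}M_\iota .
$$
Note that $M_{r,0}=1$. Let $\mathbb Q$ be the law of $(v,h)$ when $v$ is instead uniform and independent of $h$. Summing over $z$ gives
$$
\mathbb P\big(V=(v,h,e),\ J=\iota\big)=\mathbb Q(v,h)\,\frac{M_\iota}{2G},\qquad e\in\{0,\mathbf 1_\iota\}.\tag{3}
$$
Hence the $u$-part of $\phi(v,h,0)$ is $(M_\iota/S)_\iota$. The $z$-part of $\phi(v,h,\mathbf 1_\iota)$ is the mean of $\mu$ conditioned on the bucket $v+A_\iota$.

**Algorithm 1 (Two-call inference).** To *evaluate a view* $V$, draw $t$ and $x\sim\mathrm{Sim}_t(V)$ as in Theorem 1 and compute $\hat o(x,t)$.

1. Independently draw $(v,h)\sim\mathbb Q$, $\vartheta\sim\mathrm{Unif}[T,2T]$ and $U_1,\dots,U_R\sim\mathrm{Unif}[0,4T]$.
2. **First call.** Evaluate $(v,h,0)$. From the $u$-part $\hat u$ of the result, set $\hat M_\iota=\hat u_\iota/\hat u_{(1,0)}$.
3. Let $j_r$ be the least $j$ with $\hat M_{r,j}\ge\vartheta$. Trial $r$ *accepts* if $j_r$ exists and $U_r\le\hat M_{r,j_r}$. Let $\iota=(r,j_r)$ for the first accepting trial.
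4. **Second call.** Evaluate $(v,h,\mathbf 1_\iota)$ and round its $z$-part to $\hat z\in\{0,1\}^n$. Output $\mathrm{Enc}(\hat z)$, using fresh randomness.

If $\hat u_{(1,0)}=0$ or no trial accepts, output $\mathrm{Enc}(0)$.

**Theorem 2 (Two calls suffice).** *There is an absolute constant $C$ with the following property. For all $n\ge2$ and $\delta\in(0,1/2)$, the encoding above, with a suitable $d$, has length*
$$
N\le (n/\delta)\,2^{C\sqrt{\log(n/\delta)}} .
$$
*For every distribution $\mu$ on $\{0,1\}^n$ and every network $f$, the output of Algorithm 1 is within total variation $\delta+N^C\sqrt{\mathcal E(f)}$ of the encoded distribution $p$.*

**Remark.** The stopping rule in step 3 replaces knowledge of the entropy. A bucket's normalized mass typically becomes large only when a single point dominates it. The acceptance test then corrects the probability of that point exactly.

## 5 Separations

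Take $\delta=1/\log n$ in Theorem 2, so that $N=n^{1+o(1)}$. Let $\mathcal P_N$ be the set of encodings of all distributions on $\{0,1\}^n$.

**Theorem 3 (Insertion versus fixed positions).** *There is an absolute constant $C'$ such that the following hold as $n\to\infty$.*

*(a) Two calls to any FlexMDM network with $\mathcal E(f)\le N^{-C'}$ sample any $p\in\mathcal P_N$ within total variation $o(1)$.*

*(b) An algorithm that samples every $p\in\mathcal P_N$ within total variation $1/3$ from exact masked queries needs $N^{1-o(1)}$ queries.*

*(c) An algorithm that does so from every $N^{-\log N}$-accurate tokenwise oracle needs $N^{1/2-o(1)}$ queries.*

*(d) In both (b) and (c), an algorithm that makes at most $N^{\log N}$ queries needs $N^{1/3-o(1)}$ rounds.*

**Ordinary unmasking also separates.** For exact masked queries, the round bound already holds for uniform distributions on affine subspaces of known dimension (Anari et al., 2024; see Appendix E.3). Apply encoding (2) to these. By Propositions 1 and 2, an exact FlexMDM needs only a fixed prompt and $O(\log N)$ ordinary unmasking steps. Every masked algorithm with polynomial batches needs $\widetilde\Omega(N^{1/3})$ rounds.

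**The price of insertion.** Kim et al. (2025a) found that a pretrained masked model converts quickly into a FlexMDM. In the worst case no efficient conversion exists, under the following standard form of the learning parity with noise (LPN) assumption (Blum et al., 1993). Let $A\in\mathbb F_2^{10k\times k}$ and $\sigma\in\mathbb F_2^k$ be uniform, and let $e$ have independent $\mathrm{Bernoulli}(1/8)$ entries. The assumption is that no polynomial-time algorithm recovers $\sigma$ from $(A,A\sigma+e)$ with probability $1/3$ for all large $k$.

**Proposition 3 (Hardness of the FlexMDM posterior).** *There are distributions $p_A$ on $\Sigma^N$, with $N=k^{2+o(1)}$, whose tokenwise queries can be answered exactly in polynomial time given $A$. Under LPN, for some constant $C''$, no polynomial-time algorithm given $A$ evaluates a network with $\mathcal E(f)\le N^{-C''}$ for half of all $A$ and all large $k$.*

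## 6 Conclusion

Training on deletions can give a denoiser far more sampling power than any tokenwise corruption gives. Two FlexMDM calls can replace almost $N$ masked calls, and polynomially many rounds of calls to any fixed-position model.

These are worst-case results that compare models trained on the same distribution. The encodings are engineered, and we make no claim about natural text. Algorithm 1 is not $\tau$-leaping, and it reads small probabilities, which is why it needs inverse-polynomial loss. By Proposition 3, the network it calls need not be efficiently computable. It remains open which natural distributions admit both a tractable FlexMDM posterior and a large speedup.

## Appendix A. Related Works

**Insertion models.** Stern et al. (2019) proposed parallel decoding by insertion. Diffusion and flow formulations include Havasi et al. (2025), Kim et al. (2025a), Ding et al. (2026) and Patel et al. (2026). Yang et al. (2025) and Jiang et al. (2026) prove expressivity gains from editing or revision when the network can be programmed freely. Here the network must approximate the posterior defined by its training loss. Kim et al. (2025b) show that masked posteriors can be harder to compute than autoregressive ones. Proposition 3 is an analogous gap between deletion and tokenwise noise.

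**Parallel sampling.** Exact masked queries always permit sampling in $\widetilde O(\sqrt N)$ rounds (Anari et al., 2025). Query lower bounds from codes of hidden rate appear in Chen et al. (2025), Xun and Price (2026), and Chen and Wang (2026). Round lower bounds that expose one block at a time appear in Karp et al. (1988), Anari et al. (2024), and Kou and Wang (2026). Appendix E adapts these two methods and does not improve their exponents. We give full proofs because Proposition 1 produces arbitrary product weights, which those results do not cover.

**Anonymity and hashing.** Revealing only a sum by anonymously mixing additive shares is the split-and-mix idea of Ishai et al. (2006). The equality of short subsequence counts in complementary Thue–Morse words is classical; see Manvel et al. (1991). Our use of hashing draws on the leftover hash lemma (Impagliazzo et al., 1989), isolation (Valiant and Vazirani, 1986), witness sampling (Bellare et al., 2000), and sampling from linear sketches (Monemizadeh and Woodruff, 2010). The new point is that FlexMDM's corruption supplies the anonymity. This makes hashing available to an insertion model on data where fixed-position models cannot use it.

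## Appendix B. Notation

We write $\log$ for the base-two logarithm. Entropy is measured in bits and KL divergence in nats. Conditional expectations are set to zero on null events. The expression $\#^+$ denotes a nonempty run of the letter $\#$. For a measure $\pi$ and a function $F\ge0$, we write $\pi F$ for the measure with masses $\pi(z)F(z)$.

## Appendix C. Proofs for Sections 2 and 3

### C.1 Proof of Proposition 1

Put
$$
w'_0=\mathbb E\prod_{i\in I_0}w_i(Y_i),\qquad w'_j(b)=\mathbb E\Big[\prod_{i\in I_j}w_i(Y_i)\ \Big|\ z_j=b\Big].
$$
These quantities do not depend on $\mu$. Reweight the joint law of $(z,Y)$ by $\prod_iw_i(Y_i)$. By conditional independence, $z$ then has mass $w'_0\,\mu(z)\prod_jw'_j(z_j)$. So $w$ is feasible exactly when $w'_0>0$ and $w'$ is feasible for $\mu$, and in that case $z$ has law $\mu^{w'}$.

After reweighting, the law of $Y_{I_0}$ depends only on $w$. For $i\in I_j$, the law of $Y_i$ is the image of the law of $z_j$ under a channel determined by $w$. If $w'_j$ vanishes at a point, the law of $z_j$ is known exactly. Otherwise we take it from the oracle, and applying the channel does not increase its error.

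If $w$ is masked, property 3 makes each $w'_j$ a multiple of the constant $1$ or of an indicator. ∎

### C.2 Proof of Proposition 2

In any embedding of the prompt, its $n$ letters $\#$ match those of $Y$, and its masks match the last $3n$ positions. The number of embeddings is $2^n$ if $\rho$ is the complement of $z$, and $0$ otherwise. By (1), the masks therefore hide $(a,a\rho,z)$, where $z\sim\mu$, $\rho$ is its complement, and $a$ is independent and uniform. Unmasking these positions is ordinary conditioning of this law.

Let $\ell=2\lceil\log n\rceil$, $j=\max(k-\ell,0)$ and $j'=\min(k+\ell,n)$. For $\rho\neq\rho'$, the first $i$ bits of $a\rho$ and $a\rho'$ agree with probability $2^{-i}$. Use the following schedule.

1. Unmask all of $a$. This step is exact.
2. Unmask the first $j$ bits of $a\rho$. If $j>0$, their law $q_a$ given $a$ satisfies
$$\mathbb E\,\mathrm{KL}(q_a\|\mathrm{Unif})\le\mathbb E\big[2^j\|q_a\|_2^2-1\big]\le2^{j-k}\le n^{-2}.$$
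The divergence from $q_a$ to the product of its marginals is no larger. By Pinsker's inequality, the expected error is at most $1/n$.
3. Unmask bits $j+1,\dots,j'$ of $a\rho$ one at a time. These steps are exact, and there are at most $2\ell$ of them.
4. Unmask everything else. The revealed bits determine $z$ except with probability $2^{1-\ell}+2^{-n}$. Whenever they do, this step is exact.

The total variation error is at most the sum of the expected errors of the steps. ∎

### C.3 Proof of Theorem 1

**Locality.** The first letter of mixing block $(j,l)$ is $X_{j,l}$, so $z$ is recoverable. For $1\le j\le n$, let $I_j$ consist of the positions that copy a coordinate of $X_j$, together with the readout block of $z_j$. Let $I_0$ contain all other positions. Properties 1 and 2 are immediate. An assignment to $I_j$ that is possible under both values of $z_j$ fixes at most $s-1$ shares and sets readout letters only to $\circ$. Its probability does not depend on $z_j$, which is property 3.

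Fix $t\in[t_0,2t_0]$ for the next three lemmas.

**Lemma C.1 (Deletion hides the order of two shares).** *The corruptions of $\mathrm{TM}_d(0,1)$ and $\mathrm{TM}_d(1,0)$ are within total variation $\eta$.*

*Proof.* Let $\mathsf e_0,\mathsf e_1$ be noncommuting variables, and associate to a word $y$ the ordered product $\prod_i(1+\mathsf e_{y_i})$. Its coefficients count the occurrences of each word as a subsequence of $y$. Let $P_j$ and $Q_j$ be the products for $\mathrm{TM}_j(0,1)$ and $\mathrm{TM}_j(1,0)$. Then $P_0-Q_0$ has no constant term, and
$$
P_{j+1}-Q_{j+1}=P_jQ_j-Q_jP_j=(P_j-Q_j)(Q_j-1)-(Q_j-1)(P_j-Q_j).
$$
By induction, $P_d-Q_d$ has no terms of degree at most $d$.

So, conditioned on any number $k\le d$ of undeleted tokens, the surviving subsequence has the same law for both words. Masking then acts identically on both. The number of survivors has the same law for both words, and it exceeds $d$ with probability at most $(2^dt)^{d+1}\le\eta$. ∎

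**Lemma C.2 (The corrupted string reveals only the view).** *For every value of $(z,\rho,u)$, the conditional law of $x_t$ is within total variation $3N\eta$ of $\mathrm{Sim}_t(\bar z+\rho)$.*

*Proof.* Replacing all readout letters by $\circ$ changes the law by at most $N\eta$.

For each $j$ with $\bar z_j=1$, find the first $l$ with $X_{j,l}\ne X'_{j,l}$ and flip both of these shares. This map is an involution on pairs with $X_j\ne X'_j$. It sends such pairs with sums $(1,\rho_j)$ bijectively to such pairs with sums $(0,\rho_j+1)$. Under either pair of sums, $\mathbb P(X_j=X'_j)\le2^{1-s}=\eta$. The flipped shares can therefore be coupled with the simulator's shares, with failure probability at most $N\eta$.

Finally, a flip only exchanges copies of $\mathrm{TM}_d(0,1)$ and $\mathrm{TM}_d(1,0)$. There are at most $N$ copies in all, and they are corrupted independently. By Lemma C.1 this costs at most another $N\eta$. ∎

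Call $x$ *regular* if both of the following hold.

- With its masks removed, $x$ reads $\#^+\omega_1\#^+\cdots\omega_K\#^+$, where the words $\omega_1,\dots,\omega_K$ are nonempty and contain no $\#$.
- For each output $k$, some mask of $x$ lies between two letters of the word corresponding to its readout block. Let $i_k$ be the first such mask.

For regular $x$, define
$$
\hat o_k(x,t)=\min\{1,\ f(x,t)[i_k,1]/\eta\}.
$$
Also let $\hat V_j(x)$ be the parity of the number of mixing blocks $(j,l)$ whose word contains both $0$ and $1$. For other $x$, set $\hat o=0$ and $\hat V=0$. Write $\psi(x)=\mathbb E[o\mid x_t=x]$.

**Lemma C.3 (Parsing).** *Except with probability $N\eta$, the string $x_t$ is regular and $\hat V(x_t)=V$. For every regular $x$ of positive probability, $f^\star(x,t)[i_k,1]=\eta\,\psi_k(x)$.*

*Proof.* Split each block and separator into thirds. Require that each third retain a clean token and a mask, and that each mixing block retain a clean copy of every letter it contains. There are at most $8(2K+1)\le N$ requirements. Each fails with probability at most
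$$(1-t_0^2/2)^{L/3}\le e^{-d^2}\le\eta .$$
When all hold, $x_t$ is regular and $\hat V_j=\sum_l(X_{j,l}+X'_{j,l})=V_j$.

Now let $x$ be regular. Any two of its $K+1$ clean runs of $\#$ are separated by a clean letter other than $\#$, so no embedding sends them into a common separator. There are exactly $K+1$ separators, so the runs match the separators in order. Each word $\omega_1,\dots,\omega_K$ therefore embeds in its own block, and mask $i_k$ always lies in readout block $k$. Given $(z,\rho,u)$, the corruption pattern and all clean letters, the letter under this mask is $1$ with probability $\eta\,o_k$. Averaging proves the identity. ∎

**Completing the proof.** Fix an output $k$, and let $\chi(x)$ be the sign of $\psi_k(x)-\phi_k(\hat V(x))$. Let $x'\sim\mathrm{Sim}_t(V)$. Since $x'$ is independent of $o$ given $V$,
$$\mathbb E[\chi(x')(o_k-\phi_k(V))]=0 .$$
Lemmas C.2 and C.3 now give
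$$
\begin{aligned}
\mathbb E\,|\psi_k(x_t)-\phi_k(\hat V(x_t))|
&=\mathbb E\big[\chi(x_t)\,(o_k-\phi_k(\hat V(x_t)))\big]\\
&\le N\eta+\mathbb E\big[\chi(x_t)\,(o_k-\phi_k(V))\big]\ \le\ 7N\eta .
\end{aligned}
$$
Replace $\hat V(x_t)$ by $V$ on the left and sum over the at most $N$ outputs. This yields $\mathbb E\|\psi(x_t)-\phi(V)\|_\infty\le8N^2\eta$.

Next average over $t\sim\mathrm{Unif}[t_0,2t_0]$. The expected sum of KL divergences over the masks of $x_t$ is at most $\mathcal E(f)/t_0$. By Lemma C.3 and the inequalities of Pinsker and Jensen,
$$
\mathbb E\|\hat o(x_t,t)-\psi(x_t)\|_\infty\le N\eta+\frac1\eta\sqrt{\frac{\mathcal E(f)}{2t_0}}=N\eta+2^{d^2+d}\sqrt{\mathcal E(f)} .
$$
The quantity $\|\hat o-\phi(V)\|_\infty$ lies in $[0,1]$, so replacing $x_t$ by $x'$ changes its expectation by at most $3N\eta$. These bounds add up to at most $\gamma$. ∎

## Appendix D. Details for Section 4

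We first analyze an *ideal sampler*. It runs step 3 of Algorithm 1 with the exact masses $M_\iota$, and then draws $z$ from $\mu$ conditioned on the selected bucket.

### D.1 One trial

Fix $v$ and $\vartheta$, and drop the trial index $r$. Define the *weight* $q_j(z)=2^j\mu(z)$ and the indicator $B_j(z)=\mathbf 1\{z\in v+A_j\}$. Then $M_j=\sum_zq_j(z)B_j(z)$. The map $h$ sends any two distinct points to a uniform pair of distinct points, so
$$
\mathbb E B_j(z)=2^{-j},\qquad \mathbb E B_j(z)B_j(z')\le2^{-2j}\quad(z\ne z').\tag{4}
$$

Let $\tau$ be the first $j$ with $M_j\ge\vartheta$, or $\infty$ if there is none. Since $M_0=1$ and $M_j\le2M_{j-1}$, we have $T\le M_\tau<4T$ whenever $\tau$ is finite. Given $h$, the probability that the trial accepts and draws $z$ is therefore
$$
\sum_j\mathbf 1\{\tau=j\}\ \frac{M_j}{4T}\cdot\frac{q_j(z)B_j(z)}{M_j}
=\frac1{4T}\sum_j\mathbf 1\{\tau=j\}\,q_j(z)B_j(z).\tag{5}
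$$

**Lemma D.1 (Exactness).** *A trial accepts and draws $z$ with probability $\mu(z)\kappa(z)/(4T)$, where $0\le\kappa(z)\le1$. If $2^m\mu(z)\ge2T$, then $\kappa(z)=1$.*

*Proof.* Put $c=h(z+v)$, which is uniform and independent of $a$. For every $z'$ we have $h(z'+v)=a(z'+z)+c$. Hence the event $\{\tau=j\}$ is determined by $a$ and the first $j$ bits of $c$. Also, $B_j(z)=1$ exactly when those bits vanish. Therefore
$$
2^j\,\mathbb P(\tau=j,\ B_j(z)=1)=\mathbb P(\tau=j\mid c=0).
$$
Taking expectations in (5) gives the claim with $\kappa(z)=\mathbb P(\tau<\infty\mid c=0)$. When $c=0$ we have $M_m=2^m\mu(z)$, which gives the last assertion. ∎

Call the drawn point *minor* if its conditional probability in the selected bucket is less than $3/4$.

**Lemma D.2 (Isolation).** *For $T\ge16$, a trial accepts and draws a minor point with probability at most $(518+2\log T)/T^2$.*

*Proof.* At level $j$, call $z$ *light* if $q_j(z)\le1$, and *medium* if $1<q_j(z)\le4T$. Every point of the selected bucket is light or medium. If the drawn point is minor, the other points of the bucket have total weight more than $T/4$. So either the light points have weight at least $T/8$, or the other medium points do.

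Let $\Lambda_j$ be the total light weight in bucket $j$. By (4), $\mathbb E\Lambda_j\le1$ and
$$
\sum_j\operatorname{Var}\Lambda_j\le\sum_z\mu(z)\sum_{j:\,q_j(z)\le1}q_j(z)\le2 .
$$
By Chebyshev's inequality, some $\Lambda_j$ reaches $T/8$ with probability at most $2/(T/8-1)^2\le512/T^2$.

By (5), Markov's inequality and (4), the second alternative has probability at most
$$
\sum_j\sum_z\frac{q_j(z)}{4T}\cdot\frac8T\sum_{\substack{z'\ne z\\ z'\text{ medium at }j}}q_j(z')\,\mathbb E B_j(z)B_j(z')
\ \le\ \frac2{T^2}\sum_j\mu(\text{medium at }j).
$$
Each point is medium at no more than $\log T+3$ levels. Adding the two bounds proves the lemma. ∎

### D.2 Proof of Theorem 2

**The ideal sampler.** Given $v$ and $\vartheta$, the trials are independent and identically distributed. Points with $2^m\mu(z)<2T$ have total mass at most $2^{n-m}\cdot 2T\le\delta/8$. By Lemma D.1, an accepted draw has law within $\delta/8$ of $\mu$, and each trial accepts with probability at least $1/(8T)$. All trials reject with probability at most $e^{-R/(8T)}\le\delta/8$. The ideal sampler thus has error at most $\delta/4$.

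By Lemma D.2, its output is minor with probability at most $8(518+2\log T)/T$. This is at most $\delta/4$ when $C_1$ is large.

**Errors at the queried views.** Let $\mathrm{err}(V)$ be the expected sup-norm error in evaluating the fixed view $V$. Theorem 1 and (3) give
$$
\mathbb E_{\mathbb Q}\Big[S\,\mathrm{err}(v,h,0)+\sum_\iota M_\iota\,\mathrm{err}(v,h,\mathbf 1_\iota)\Big]\le2G\gamma.\tag{6}
$$
Run Algorithm 1 and the ideal sampler with the same $v$, $h$, $\vartheta$ and $U_1,\dots,U_R$.

**First call.** Let $\Delta=\max_\iota|\hat u_\iota-M_\iota/S|$. If $S\Delta\le1/2$, then $\hat u_{(1,0)}\ge1/(2S)$, and
$$
|\hat M_\iota-M_\iota|\le2S(1+M_\iota)\Delta\le4S^2\Delta .
$$
The two samplers select differently only if $\vartheta$ or $U_r$ lies between $M_{r,j}$ and $\hat M_{r,j}$ for some $(r,j)$. These thresholds are independent of the first call. The conditional probability of a different selection is therefore at most $8GS^2\Delta/T\le GS^2\Delta$. The last bound also holds when $S\Delta>1/2$, since it then exceeds $1$.

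We have $\mathbb E_{\mathbb Q}S=G$, so $S\le4G/\delta$ except with probability $\delta/4$. By (6), the selections differ with probability at most $\delta/4+8G^3\gamma/\delta$.

**Second call.** The ideal index satisfies $M_\iota\ge1$. By (6) and Markov's inequality, the probability that both samplers select it and the second evaluation has error at least $1/4$ is at most $8G\gamma$. If the error is below $1/4$ and the ideal draw is not minor, rounding returns the ideal draw.

**Parameters.** Altogether, the law of $\hat z$ is within $3\delta/4+16G^3\gamma/\delta$ of $\mu$. Applying $\mathrm{Enc}$ does not increase this distance.

We have $G\le D$ and $n/\delta\le D=O\big((n/\delta)\log^3(2/\delta)\big)$. Take $d=\lceil C_2\sqrt{\log(n/\delta)}\rceil$, which gives the stated bound on $N$. The first term of $\gamma$ contributes at most $(n/\delta)^{O(1)}2^{O(d)-d^2}$, with absolute implied constants. This is at most $\delta/4$ for a large constant $C_2$. The second term contributes at most $(n/\delta)^{O(1)}\sqrt{\mathcal E(f)}\le N^C\sqrt{\mathcal E(f)}$. ∎

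## Appendix E. Details for Section 5

Theorem 3(a) follows from Theorem 2. For the other parts, Proposition 1 turns an oracle for $\mu$ into an equally accurate oracle for $p$, and decoding turns a sampler for $p$ into a sampler for $\mu$. It thus suffices to prove the lower bounds on $\{0,1\}^n$.

Set $\lambda=16\lceil\log^2n\rceil$ and $\xi=2^{-\lambda/8}$. For large $n$, we have $\xi\le N^{-\log N}$.

Our approximate oracle adds independent $\mathrm{Unif}[-\xi,\xi]$ noise to each marginal probability of a $1$ and clips the result to $[0,1]$. If two vectors of marginals differ by at most $\epsilon$ in every entry, their noisy versions are within total variation $n\epsilon/\xi$. The masked oracle adds no noise.

After normalizing its weights, we regard a query as a product distribution $\pi$. If $\mu\propto F$, the answer consists of the marginals of the normalization of $\pi F$.

### E.1 Random parity checks

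On $\{0,1\}^b$, a *random check of codimension $c$* is the function $F(z)=2^c\,\mathbf 1\{Az=e\}$, where $A\in\mathbb F_2^{c\times b}$ and $e\in\mathbb F_2^c$ are uniform. Its values have mean $1$ and are pairwise independent. Except with probability $2^{c-b}$, the matrix $A$ has full rank, and then $F$ averages to $1$ over the cube. The *test sets* are the whole cube and the sets $\{z_j=1\}$.

**Lemma E.1 (Dichotomy).** *Let $\lambda\le b\le n$ and $W=\lceil C_0\sqrt{b\lambda}\rceil$, for a large absolute constant $C_0$. Fix a product distribution $\pi$ on $\{0,1\}^b$ with entropy $H$. Except with probability $2^{-\lambda}$:*

*(i) if $H\le c-W$, then $\pi F$ has total mass at most $2^{-\lambda}$;*

*(ii) if $H\ge c+W$, then $|(\pi F)(E)-\pi(E)|\le2^{-\lambda}$ for every test set $E$.*

*For a masked query, $W$ can be replaced by $2\lambda$, and both conclusions hold with $0$ in place of $2^{-\lambda}$.*

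*Proof.* For $Z\sim\pi$, the variables $-\ln\pi_j(Z_j)$ are independent and nonnegative, and their exponentials have mean at most $2$. Let
$$\mathcal G=\{z:|\log(1/\pi(z))-H|\le W/2\}.$$
For large $C_0$, Bernstein's inequality for subexponential variables gives $\pi(\mathcal G^c)\le2^{-4\lambda}$. We also have $W\ge16\lambda$.

In case (i), $|\mathcal G|\le2^{c-W/2}$, so $F$ vanishes on $\mathcal G$ except with probability $2^{-W/2}$. Moreover $\mathbb E(\pi F)(\mathcal G^c)\le2^{-4\lambda}$, and Markov's inequality applies.

In case (ii), pairwise independence gives
$$\operatorname{Var}\,(\pi F)(E\cap\mathcal G)\le2^c\max_{\mathcal G}\pi\le2^{-W/2}.$$
Hence $\mathbb E|(\pi F)(E)-\pi(E)|\le3\cdot2^{-4\lambda}$. Apply Markov's inequality and a union bound over the $b+1$ test sets.

For a masked query, $\pi$ is uniform on a subcube with $H$ free coordinates. The subcube contains a solution of $Az=e$ with probability at most $2^{H-c}$, which proves (i). Except with probability $(H+1)2^{c-H}$, every nontrivial combination of rows of $A$ has at least two ones among the free coordinates. The restricted system then has full rank, even after adding an equation $z_j=1$ for a free $j$. This gives exact equality in (ii). ∎

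### E.2 Proof of Theorem 3(b) and (c)

Take $b=n$. Choose $c$ uniformly among the integers in $[n/4,n/2]$, and let $\mu\propto1+F$. Compare the real run of an algorithm with a *reference run*, whose oracle answers as if $\mu$ were uniform. The reference run is independent of $(c,F)$.

A reference query has $|H-c|<W$ with probability $O(W/n)$. Otherwise, except with probability $2^{-\lambda}$, Lemma E.1 shows that $\pi(1+F)$ is within $2^{-\lambda}$ of either $\pi$ or $2\pi$ on all test sets. The real and reference marginals then differ by at most $2^{1-\lambda}$.

Couple the runs until their first disagreement. With $Q$ queries, they disagree with probability at most
$$
Q\big(O(W/n)+2^{-\lambda}+n2^{1-\lambda}/\xi\big).
$$
This is at most $1/10$ for $Q\le c_0\sqrt n/\log n$, where $c_0>0$ is a small constant. For exact masked queries, the bound is $Q(O(\lambda/n)+2^{-\lambda})$, which is at most $1/10$ for $Q\le c_0n/\log^2n$.

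The reference output satisfies $F>0$ with probability at most $2^{-n/4}$. So, for some full-rank instance, the real output satisfies $F>0$ with probability at most $1/10+o(1)$. On that instance $\mu(F>0)\ge1/2$, and the sampling error exceeds $1/3$. Since $N=n^{1+o(1)}$, this proves (b) and (c). ∎

### E.3 Proof of Theorem 3(d)

Let $r=\lfloor c_0(n/\lambda)^{1/3}\rfloor$ and $b=\lfloor n/r\rfloor$. Leave the last $n-rb$ coordinates uniform. Partition the others uniformly at random into blocks $S_1,\dots,S_r$ of size $b$. On $S_i$, place an independent random check $F_i$ of codimension
$$c_i=\lfloor b/2\rfloor-4iW .$$
For small $c_0$, every $c_i$ is at least $b/4$. Define
$$
\mu\ \propto\ \sum_{l=0}^r\zeta_l\,F_1\cdots F_l,\qquad \zeta_r=\tfrac12,\quad\zeta_0=\dots=\zeta_{r-1}=\tfrac1{2r}.
$$

For a query $\pi$, let $\nu=\sum_l\zeta_l\,\pi F_1\cdots F_l$. Let $\nu^{(j)}$ be the same measure with $F_i$ replaced by $1$ for all $i>j$. The reference run answers round $j$ using $\nu^{(j)}$. Its queries in round $j$ thus depend only on $(S_i,F_i)_{i<j}$ and on independent randomness. Condition on these, and fix one such query.

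For $i\ge j$, the block $S_i$ is a uniform $b$-subset of the remaining coordinates. The entropies $H_i$ of $\pi$ on these blocks therefore have a common mean $\bar H$. By Hoeffding's inequality for sampling without replacement, all satisfy $|H_i-\bar H|\le W$, except with probability $r2^{-\lambda}$. Condition on such a partition, and let $P_l$ be the total mass of $\pi F_1\cdots F_l$.

**Case 1: $\bar H\le c_j-2W$.** Lemma E.1(i) gives $P_j\le2^{-\lambda}P_{j-1}$. For $l>j$, the mean of $P_l$ over the later checks is $P_j$. So $\sum_{l>j}\zeta_lP_l\le2^{\lambda/2}P_j$, except with probability $2^{-\lambda/2}$. The measures $\nu$ and $\nu^{(j)}$ then differ by at most $2^{-\lambda/2}P_{j-1}$ on every set. The mass of $\nu^{(j)}$ is at least $P_{j-1}/(2r)$.

**Case 2: $\bar H>c_j-2W$.** Now $H_i\ge c_i+W$ for every $i>j$, so Lemma E.1(ii) applies to all these blocks. Every test set is a product across blocks. Hence $\nu$ and $\nu^{(j)}$ differ on it by at most
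$$P_j\big((1+2^{-\lambda})^r-1\big)\le2r2^{-\lambda}P_j .$$
The mass of $\nu^{(j)}$ is at least $P_j/2$.

In both cases, except with probability $O(r2^{-\lambda/2})$, the normalized marginals differ by at most $4r2^{-\lambda/2}$. Over at most $2^{\lambda/8}$ queries, the real and reference runs can therefore be coupled with failure probability $O(n^22^{-\lambda/4})=o(1)$.

After $r-1$ rounds, the reference output satisfies $F_r>0$ with probability $2^{-c_r}$. All checks have full rank with probability $1-o(1)$, and then $\mu(F_r>0)\ge1/2$. Some instance thus has sampling error at least $1/2-o(1)$. Since $r=N^{1/3-o(1)}$ and $2^{\lambda/8}\ge N^{\log N}$, the claim follows for tokenwise oracles.

For masked queries, the exact form of Lemma E.1 makes $\nu$ and $\nu^{(j)}$ agree on all test sets in both cases. No noise is needed, and the same conclusion follows. ∎

The masked argument also works with $\zeta_r=1$ and all other weights zero. A full-rank instance is then uniform on an affine subspace of dimension $n-\sum_ic_i$. This recovers the bound of Anari et al. (2024) used in Section 5.

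### E.4 Proof of Proposition 3

Let $z$ be the $10k\times k$ matrix with $z_{ij}=A_{ij}\sigma_j$. Let the rows of $\rho$ be independent, with row $i$ uniform subject to having parity $e_i$. Take $u$ empty. Let $p_A$ be the encoding of Section 3, with $d=\lceil C_3\sqrt{\log k}\rceil$ for a large constant $C_3$. Then $N=k^{2+o(1)}$. For a large constant $C''$, the condition $\mathcal E(f)\le N^{-C''}$ implies $\gamma=o(1)$ in Theorem 1.

**Tokenwise queries are easy.** Follow Appendix C.1. The positions in $I_0$ hold separators and copies of the noise shares. Shares from different rows are independent, and the probability of the shares in one row depends only on their total parity. A two-state dynamic program therefore computes their reweighted marginals. The same program handles the data shares in each $I_j$, and the readout letters are independent given $z_j$. This gives the weights $w'_j$ and the associated channels. Finally, $\mu$ is a product over columns of laws with at most two atoms, so the marginals of $\mu^{w'}$ are explicit. For rational weights, all of this takes polynomial time.

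**A good FlexMDM breaks LPN.** Given $(\sigma,e)$, the view $V=z+\rho$ is uniform among matrices with row parities $A\sigma+e$. It can thus be sampled from an LPN instance, with the correct joint law with $\sigma$.

With probability $1-2^{-\Omega(k)}$, every nonzero $\sigma'$ gives $A\sigma'$ weight more than $3k$, and $e$ has weight less than $1.5k$. This follows from a union bound and Chernoff's bound. Nearest-codeword decoding is therefore a function of $(A,V)$ that equals $z$ except with probability $2^{-\Omega(k)}$. It follows that $\mathbb E\|\phi(V)-z\|_\infty=o(1)$.

For every $A$ on which the network has $\mathcal E(f)\le N^{-C''}$, Theorem 1 estimates $\phi(V)$ with expected error $o(1)$ using one call. Rounding recovers $z$, and $z$ determines $\sigma$ because the columns of $A$ are nonzero. If this applies to half of all $A$, the attack succeeds with probability at least $1/2-o(1)$, contradicting LPN. ∎
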